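# A degree threshold for exact reconstruction of random linear dynamic networks with direct feedthroughs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the links of a dynamic network contain direct feedthroughs, different topologies can generate the same observations. One remedy is to restrict the graph and leave the transfer functions free. We determine how far this remedy reaches for random directed graphs with $n$ nodes and mean degree $d$, where $\log n\ll d\le n/2$. Networks are assumed fully observed, causal and stable, with uncorrelated nondegenerate noises and no algebraic loops. Let $d_*=\sqrt{(n\log n)/2}$ and fix $\varepsilon>0$. If $d\le(1-\varepsilon)d_*$, then for almost every graph and every choice of dynamics on it, a polynomial-time algorithm recovers the directed graph and all transfer functions from a spectral factor of the outputs. It also certifies that any other explanation has nearly twice the maximum in-degree, or more. If $d\ge(1+\varepsilon)d_*$, almost every graph admits dynamics that a sparser network with a different skeleton reproduces exactly. If $d\ge\sqrt n\log^2n$, every class of graphs on which any method guarantees the correct skeleton has vanishing probability.

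## 1. Introduction

The graph of a network with strictly causal links can be recovered from passive observations by Granger causality (Granger, 1969). Direct feedthroughs make the problem ill-posed, and some further assumption is needed. One can suppose that an ordering of the feedthroughs is known (Weerts et al., 2018) or, for static models, constrain the noise variances (Peters and Bühlmann, 2014; Ghoshal and Honorio, 2018). Most often one assumes faithfulness, which excludes cancellations along paths, or a weaker condition of the same kind (Spirtes et al., 2000; Raskutti and Uhler, 2018). Without such a condition, the method of Dimovska and Materassi (2017) avoids false positives but may miss edges. Reale et al. (2026) use lagged edges to orient feedthroughs within a Markov equivalence class, whereas cancellations can make different classes indistinguishable.

Dimovska and Materassi (2020) proposed to place the assumptions on the graph alone, and asked for classes of graphs, as large as possible, on which exact reconstruction can be guaranteed. For unidirectional triangle-free networks, their algorithm either certifies the skeleton or reports that edges are missing. However, a random graph contains triangles as soon as its mean degree diverges. Their three-node counterexample may suggest that structural guarantees must stop there.

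We show that such guarantees extend to mean degree about $\sqrt n$ and no further. For the networks of Section 2, on a random directed graph of mean degree $d\le n/2$, the results are as follows.

1. If $\log n\ll d\le(1-\varepsilon)d_*$, then with high probability the whole model is recovered for all dynamics, with a certificate that it is the unique explanation of smallest maximum in-degree (Theorems 4 and 5).
2. If $d\ge(1+\varepsilon)d_*$, then with high probability this uniqueness fails for some dynamics, even at the level of the skeleton (Theorem 5).
3. If $d\ge\sqrt n\log^2n$, no structural assumption that holds with non-vanishing probability guarantees the skeleton (Theorem 7).

The algorithm combines known ideas. It removes terminal nodes one at a time, as Ghoshal and Honorio (2018) do. It selects them by the minimum-degree rule of Tinney and Walker (1967), used in causal inference by Solus et al. (2021). Spielman et al. (2012) and Anandkumar et al. (2013) identify sparse factors from sparsity and expansion when the coefficients are random or generic. To cover all coefficients we count unique neighbors, as in Sipser and Spielman (1996). The main new tool is a construction of indistinguishable networks from circulations on an auxiliary graph, which can be embedded in typical graphs.

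Section 2 gives the definitions and Section 3 the construction. Section 4 contains the main results, Section 5 two examples, and Section 6 the conclusions.

## 2. Preliminary notions

### 2.1 Graph theory concepts

Graphs are directed, with node set $V=\{1,\dots,n\}$. They have no self-loops unless stated otherwise. The *skeleton* is obtained by forgetting orientations. We write $pa[j]$ for the set consisting of $j$ and its parents, and $ch[j]$ for $j$ and its children.

**Definition 1 (Certifiable graph).** Let $\Delta(G)$ and $\delta$ be the largest and smallest values of $|pa[j]|$, and put
$$\mu=\max_{i\ne k}|pa[i]\cap pa[k]|,\qquad 
\pi=\min_{j}\ \min_{i\in ch[j]}\Big|pa[i]\setminus\bigcup_{k\in ch[j]\setminus\{i\}}pa[k]\Big|,$$
$$\kappa(G)=\min_{2\le s\le n}\ s\cdot\max\{\pi,\ \delta-(s-1)\mu\}.$$
The graph $G$ is *certifiable* if $\kappa(G)>\Delta(G)$.

This condition can be checked in $O(n^3)$ operations.

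The random graph $\mathbb D(n,p)$ contains each directed edge independently with probability $p$. Throughout,
$$p\le\tfrac12,\qquad d=np,\qquad \lambda=np^2=d^2/n .$$
"With high probability" (w.h.p.) means with probability tending to one. We use Chernoff's bound and the following theorem of Frieze (1988): if $Np-\log N\to\infty$, then $\mathbb D(N,p)$ has a directed Hamilton cycle w.h.p.

### 2.2 Linear Dynamic Influence Models

A real-rational matrix is *stable* if it has no poles in $|z|\ge1$, including at infinity. Stability thus includes causality. We write $A^*(z)=A(1/z)^T$, and $A_j$ for row $j$ of $A$. The *graph of* $A$ has the edge $i\to j$, for $i\ne j$, when $A_{ji}$ is not identically zero.

**Definition 2 (LDIM).** A Linear Dynamic Influence Model is a system $y=H(z)y+e$, where $H$ has zero diagonal and $e$ has a diagonal rational power spectral density (PSD) $\Phi_e$. We always assume that:

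- $H$ and $(I-H)^{-1}$ are stable;
- $\Phi_e$ is finite and positive definite on the unit circle;
- the graph of $H(\infty)$ is acyclic, that is, there are no algebraic loops.

The *causal graph* is the graph of $H$. We identify the model with the pair $(H,\Phi_e)$.

Feedback loops are allowed, and it is not known which edges have feedthroughs.

Write $\Phi_e=NN^*$, with $N$ diagonal, $N$ and $N^{-1}$ stable, and $N(\infty)$ positive definite. The *whitening filter* $A=N^{-1}(I-H)$ is stable with stable inverse, its graph is the causal graph, and the PSD $\Phi$ of $y$ satisfies $\Phi^{-1}=A^*A$. The filter determines the model:
$$H=I-\operatorname{diag}(A)^{-1}A,\qquad N=\operatorname{diag}(A)^{-1}.\tag{1}$$

Let $\Phi^{-1}=W^*W$ be any factorization with $W$ and $W^{-1}$ stable, and set
$$M(z)=W(\infty)^TW(z).$$
A *factor* of $M$ is a proper rational matrix $A$ such that $A(\infty)^TA(z)=M(z)$ and $A(\infty)$ has positive diagonal and an acyclic graph. The next lemma restates the uniqueness of spectral factorization.

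**Lemma 1.** *The whitening filter of every LDIM with PSD $\Phi$ is a factor of $M$.*

*Proof.* The matrix $Q=AW^{-1}$ is stable with stable inverse, and $Q^*Q=I$. Hence $Q(z)=Q(1/z)^{-T}$ has no poles in $|z|\le1$ either. So $Q$ is a constant orthogonal matrix, and $A(\infty)^TA=W(\infty)^TW$. ∎

### Problem: the size of reconstructible classes

A class of graphs is *reconstructible* if any two LDIMs with the same PSD and with causal graphs in the class have the same skeleton. These are exactly the classes on which some method recovers the skeleton for all dynamics. For which $d$ can a reconstructible class contain $\mathbb D(n,p)$ w.h.p.?

## 3. Counterexamples from circulations

We construct networks with a common PSD inside an almost arbitrary background graph.

**Definition 3 (Relay).** A *relay* consists of distinct nodes $c_\alpha,c_{\alpha+1},\dots,c_\omega$, with $\alpha<\omega$, called *junctions*, and further nodes called *carriers*. Each carrier $i$ has an integer interval $[t(i),h(i)]$ with $\alpha\le t(i)<h(i)\le\omega$. For junctions we put $t(c_k)=k$ and $h(c_k)=k-1$, except that $h(c_\alpha)=\omega$.

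We view each node $i$ of the relay as an *arc* from $t(i)$ to $h(i)$ in a multigraph $\Gamma$ on $\{\alpha,\dots,\omega\}$. The *shift* is the operation on graphs that replaces every edge $v\to c_k$ by $v\to c_{h(c_k)}$. It permutes the parent sets of the junctions cyclically.

In the next definition, paths and cycles of $\Gamma$ ignore orientation, and two parallel arcs form a cycle.

**Definition 4 (Support).** A graph $B$, possibly with self-loops, *supports* the relay if the following hold.

- **(R1)** For every $v\in V$, each arc that is a child of $v$ in $B$ lies on a cycle of $\Gamma$ made of children of $v$.
- **(R2)** The carriers can be ordered so that, for each carrier $i$, some children of $i$ in $B$ form a path of $\Gamma$ from $t(i)$ to $h(i)$. This path stays in $[t(i),h(i)]$ and uses only earlier carriers and junctions other than $c_\alpha$.

**Lemma 2.** *Let $B$ support $s$ node-disjoint relays. For $\Lambda\subseteq\{1,\dots,s\}$, form $G_\Lambda$ from $B$ as follows. For each relay outside $\Lambda$, add the edges $c_{t(i)}\to i$ for all its carriers. For each relay in $\Lambda$, apply the shift and add the edges $c_{h(i)}\to i$ for all its carriers. Finally, delete self-loops. Then the $2^s$ graphs $G_\Lambda$ are causal graphs of LDIMs with one common PSD.*

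*Proof.* Consider one relay. Its junction arcs form a directed cycle through all vertices of $\Gamma$, so every arc lies on a directed cycle. Summing such cycles gives a strictly positive circulation, which we write as $(w_i^2)$ with $w_i>0$.

Let $T$ and $T'$ have rows indexed by $V$ and columns by $\alpha,\dots,\omega$. Their only nonzero entries are
$$T_{i,t(i)}=T'_{i,h(i)}=w_i\qquad(i\text{ in the relay}).$$
Both $T^TT$ and $T'^TT'$ are diagonal, and they are equal by conservation of flow.

Call $x\in\mathbb R^V$ *balanced* if $T^Tx=T'^Tx$ for every relay. This says that $(w_ix_i)$ is a signed circulation on each $\Gamma$. Every cycle of $\Gamma$ is the support of a balanced vector, and coordinates outside the relays are unconstrained. By (R1), a generic combination of such vectors gives, for each $v$, a balanced vector whose support is exactly the set of children of $v$ in $B$. Let $X$ be the matrix with these columns.

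Define $L_\Lambda$ by its columns.

- Column $c_k$ is column $k$ of $T'$ if the relay is in $\Lambda$, and column $k$ of $T$ otherwise.
- The column of a carrier $i$ is a fixed balanced vector, positive at $i$, supported on the cycle formed by $i$ and its path in (R2).
- Every other column is the corresponding column of the identity, which is balanced.

Only the junction columns depend on $\Lambda$. Their inner products with each other and with balanced vectors do not. Hence $L_\Lambda^TL_\Lambda$ and $L_\Lambda^TX$ are independent of $\Lambda$.

Let $P_\Lambda$ be the permutation matrix that moves row $c_k$ to position $c_{h(c_k)}$ in each relay of $\Lambda$, and set
$$A_\Lambda(z)=P_\Lambda\,(L_\Lambda+\tau z^{-1}X),\qquad\tau>0.$$
Then $A_\Lambda^*A_\Lambda$ is independent of $\Lambda$, the graph of $A_\Lambda$ is $G_\Lambda$, and $A_\Lambda(\infty)$ has positive diagonal.

We check that the graph of $A_\Lambda(\infty)$ is acyclic. All its edges lie within relays, and none joins two junctions. In a relay outside $\Lambda$, give $c_k$ the label $k$ and a carrier $i$ the label $t(i)$. By (R2), labels never decrease along edges, and they strictly increase along edges entering a junction. In a relay of $\Lambda$, label carriers by $h(i)$ instead. Then labels never increase, and they strictly decrease on entering a junction. In both cases a cycle could contain only carriers, which the order in (R2) excludes.

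Thus $A_\Lambda(\infty)$ is invertible. For small $\tau$, every $A_\Lambda$ and each of its diagonal entries has a stable inverse. Formula (1) then gives the required LDIMs. ∎

## 4. Main Results

### 4.1 Reconstruction with a certificate

For a factor $A$ and a set $R\subseteq V$, put
$$M^R=\sum_{i\in R}A_i(\infty)^TA_i ,$$
so that $M^V=M$. Call $j\in R$ *terminal in* $R$ if $A_{ij}(\infty)=0$ for all other $i\in R$. By acyclicity, every nonempty $R$ has a terminal node.

**Lemma 3.** *Let $G$ be the graph of $A$, and let $j\in R$. If $j$ is terminal in $R$, then $M^R_j=A_{jj}(\infty)A_j$. Otherwise $M^R_j$ has at least $\kappa(G)$ nonzero entries.*

*Proof.* We have $M^R_j=\sum_{i\in S}A_{ij}(\infty)A_i$, where $S=\{i\in R:A_{ij}(\infty)\neq0\}$ satisfies $j\in S\subseteq ch[j]$. If $j$ is terminal, then $S=\{j\}$.

Otherwise $|S|\ge2$. The support of $A_i$ is $pa[i]$. For each $i\in S$, at least $\max\{\pi,\delta-(|S|-1)\mu\}$ of its elements lie in no other $pa[k]$ with $k\in S$. At these positions the sum has a single nonzero term, so it cannot vanish. ∎

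> **Minimum-Degree Elimination (MDE)**
>
> 1. Compute $M$ from a spectral factor, and set $R=V$.
> 2. While $R\neq\emptyset$, choose $j\in R$ whose row $M_j$ has the fewest nonzero entries. Set $\hat A_j=M_j/\sqrt{M_{jj}(\infty)}$, subtract $\hat A_j(\infty)^T\hat A_j$ from $M$, and remove $j$ from $R$.
> 3. Output the graph $\hat G$ of $\hat A$ and the model given by (1). Declare the output *certified* if $\hat G$ is certifiable.

Given the spectral factor, MDE uses $O(n^3)$ operations. It only forms constant linear combinations of rational functions, so a common denominator never grows.

**Theorem 4.**

*(i) If the causal graph of an LDIM is certifiable, MDE returns $(H,\Phi_e)$ and certifies it. In particular, the certifiable graphs form a reconstructible class.*

*(ii) Whatever the true graph is, if the output is certified, then every other LDIM with the same PSD has a causal graph $G'$ with $\Delta(G')\ge\kappa(\hat G)>\Delta(\hat G)$.*

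*Proof.* (i) Let $A$ be the whitening filter, and suppose that the current matrix is $M^R$. By Lemma 3, the rows of terminal nodes have at most $\Delta(G)$ nonzero entries, and the other rows in $R$ have more. So MDE selects a terminal $j$ and obtains $\hat A_j=A_j$. The update produces $M^{R\setminus\{j\}}$, and induction applies.

(ii) At $z=\infty$, Step 2 is a Cholesky elimination of the positive definite matrix $M(\infty)$. Hence $\hat A(\infty)$ has positive diagonal and is triangular in the elimination order. The step for $j$ annihilates row $j$, and later steps leave that row unchanged. The final matrix is zero, so $\hat A$ is a factor.

Let $A'\ne\hat A$ be the whitening filter of an LDIM with the same PSD, and let $R=\{i:A'_i\ne\hat A_i\}$. The two factors give the same $M^R$. Choose $j$ terminal in $R$ for $A'$, so that $M^R_j=A'_{jj}(\infty)A'_j$. If $j$ were also terminal for $\hat A$, positivity of the diagonals would force $A'_j=\hat A_j$, contrary to $j\in R$. Lemma 3, applied to $\hat A$, therefore shows that $A'_j$ has at least $\kappa(\hat G)$ nonzero entries. ∎

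### 4.2 The sharp threshold

**Theorem 5.** *Fix $\varepsilon\in(0,1)$, let $d_*=\sqrt{(n\log n)/2}$, and let $G\sim\mathbb D(n,p)$ with $p\le1/2$.*

*(a) If $d/\log n\to\infty$ and $d\le(1-\varepsilon)d_*$, then w.h.p. the following holds for every LDIM with causal graph $G$. MDE recovers and certifies it, and every other LDIM with the same PSD has maximum in-degree at least $2-o(1)$ times that of $G$.*

*(b) If $d\ge(1+\varepsilon)d_*$, then w.h.p. some LDIM with causal graph $G$ has the same PSD as an LDIM whose graph $G'$ has a different skeleton, fewer edges, and $\Delta(G')\le\Delta(G)$.*

*Proof of (a).* By Theorem 4, it suffices to show that $\Delta(G)=(1+o(1))d$ and $\kappa(G)\ge(2-o(1))d$. Here $\lambda\le\frac12(1-\varepsilon)\log n$. By Chernoff's bound, w.h.p. all in-degrees and out-degrees are $(1+o(1))d$, and $\mu=O(\log n)$.

Fix $j$, condition on a set $ch[j]$ of that size, and fix $i\in ch[j]$. The number of nodes outside $ch[j]$ whose only child in $ch[j]$ is $i$ is binomial, with mean
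$$(1+o(1))\,d\,e^{-(1+o(1))\lambda}.\tag{2}$$
All these nodes are counted in the definition of $\pi$.

If $d\le n^{1/3}$, then $\lambda\to0$. A union bound over $(i,j)$ gives $\pi\ge(1-o(1))d$, and $\kappa(G)\ge2\pi$.

Suppose $d>n^{1/3}$. Then (2) is at least $n^{\varepsilon/4}$: this is clear for $\lambda\le1$, and otherwise it follows from $d\ge\sqrt n$. Hence $\pi\ge\log^2n$ w.h.p. For $s\ge2d/\log^2n$ we get $s\pi\ge2d$. For smaller $s\ge2$ we have $(s-1)\mu=o(d)$, so $s(\delta-(s-1)\mu)\ge(2-o(1))d$. ∎

*Proof of (b).* We find a relay with two junctions. Its carriers form a stopping set in the sense of coding theory (Di et al., 2002). Now $\lambda\ge(\frac12+\varepsilon)\log n$.

Fix a node $a$ and reveal its set $K_0$ of children, which has size $(1+o(1))d$ w.h.p. Choose $b\notin K_0\cup\{a\}$, and put
$$O=V\setminus(K_0\cup\{a,b\}),\qquad k=\lceil d/\lambda^2\rceil,\qquad \theta=\Pr\big(\mathrm{Bin}(|K_0|-k,p)\le1\big).$$
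Since $k=o(d)$, we have $\theta\le e^{-(1-o(1))\lambda}$. Since $d=\sqrt{n\lambda}$, it follows that
$$d\lambda^3\theta\to0.\tag{3}$$

Reveal the edges from $O$ to $K_0$. W.h.p., for every $Q\subseteq K_0$ of size $k$, fewer than $k$ nodes of $O$ have no child in $K_0\setminus Q$. Indeed, the probability that this fails is at most
$$\binom{|K_0|}{k}\binom nk\theta^k\le\Big(\frac{2e^2dn\theta}{k^2}\Big)^k\le(2e^2d\lambda^3\theta)^k\to0 .$$

Start from $K=K_0$. While some node of $O$ has exactly one child in $K$, delete that child from $K$. Each deletion leaves a new node of $O$ without children in $K$. The process therefore stops after fewer than $k$ deletions. At that point every node of $O$ has at least two children in $K$, except for at most $k-1$ nodes that have none.

The following events concern edges not yet revealed, and each holds w.h.p.

- No exceptional node is a parent of $a$ or $b$. The failure probability is at most $2(k-1)p\le2/\lambda$.
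- Every node of $K_0\cup\{b\}$ has at least two children in $K$. The failure probability is at most $2d\theta$, which tends to zero by (3).
- The graph induced on $K\cup\{b\}$ has a Hamilton cycle. This follows from Frieze's theorem, because $|K|p=(1+o(1))\lambda$ and $\log|K|=\frac12\log n+\frac12\log\lambda+o(1)$.
- Some $i_0\in K$ is not adjacent to $b$.

Take the junctions $c_1=a$ and $c_2=b$, and the carriers $K$, all with interval $[1,2]$. Let $B$ be $G$ without the edges from $a$ to $K$. All arcs of $\Gamma$ are parallel, and no node has exactly one child in $K\cup\{a,b\}$ in $B$. This gives (R1). Ordering $K$ by distance to $b$ along the Hamilton cycle gives (R2).

Lemma 2 applies with $G_\emptyset=G$. In $G'=G_{\{1\}}$, the nodes $a$ and $b$ exchange their parent sets, any resulting self-loop is deleted, and each node of $K$ has the parent $b$ in place of $a$. Thus $\Delta(G')\le\Delta(G)$. There are fewer edges because $b$ already had children in $K$. Finally, $i_0$ is adjacent to $a$ and not to $b$ in $G$, and the reverse holds in $G'$. ∎

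### 4.3 No reconstructible class at higher degree

Theorem 5(b) rules out reconstruction by sparsity. It does not rule out every class, since $G'$ is atypical: the out-degree of $b$ has grown. We now construct indistinguishable graphs that are all nearly distributed as $\mathbb D(n,p)$. This requires adding a few edges, and the next lemma shows that they cannot be detected.

A *pattern* $F$ is a directed graph of total degree at most three at each vertex. Its vertices are fixed nodes, called *anchors*, and $f$ *free* vertices. The free vertices form two sequences, each preceded by an anchor. The edges, with arbitrary orientations, join each free vertex to its predecessor and to at most one further anchor.

**Lemma 6.** *Let $V_2$ be a set of $\Theta(n)$ nodes containing no anchor. Let $\phi$ be a uniformly random injection of the free vertices into $V_2$, and let $F_\phi$ be the resulting edge set. Independently, let $E$ contain each pair from a fixed collection, which includes all possible edges of $F_\phi$, independently with probability $p$. If $\lambda\to\infty$ and $f=o(d)$, the total variation distance between the laws of $E\cup F_\phi$ and $E$ tends to zero.*

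*Proof.* The likelihood ratio is $\mathbb E_\phi[p^{-|F_\phi|}\mathbf 1\{F_\phi\subseteq E\}]$. Its second moment is $\mathbb E\,p^{-|F_\phi\cap F_\psi|}$, where $\psi$ is an independent copy of $\phi$. It suffices to bound this by $1+o(1)$.

Fix $\phi$ and reveal $\psi$ along the two sequences. Each new vertex is uniform over at least $n'=|V_2|-f=\Theta(n)$ positions. At step $k$ of a sequence, let $g_k=p^{-u}$, where $u\le2$ is the number of new edges that lie in $F_\phi$. Let $\xi_k$ be the indicator that the new vertex falls in the image of $\phi$, and put $\xi_0=1$.

At most six positions give $g_k>1$. If $\xi_{k-1}=0$, the edge to the predecessor is not in $F_\phi$, so $g_k\le1/p$. With $\eta=20/(n'p^2)\to0$, we obtain
$$\mathbb E\big[g_k(1+\eta)^{\xi_k}\mid\text{earlier steps}\big]\le1+\frac{\eta f}{n'}+\frac{12}{n'p^{1+\xi_{k-1}}}\le(1+\eta)^{\xi_{k-1}}\big(1+O(1/d)\big),$$
where we used $\eta f/n'=O(f/d^2)$. Iterating along both sequences bounds the second moment by $(1+\eta)^2(1+O(1/d))^f=1+o(1)$. ∎

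**Theorem 7.** *If $\sqrt n\log^2n\le d\le n/2$, then*
$$\max_{\mathcal C\ \mathrm{reconstructible}}\Pr\big(\mathbb D(n,p)\in\mathcal C\big)\to0 .$$
*In particular, a reconstructible class contains a vanishing fraction of all directed graphs on $n$ nodes.*

*Proof.* Fix an integer $s$. We construct $s$ relays such that each $G_\Lambda$ is within $o(1)$ of $\mathbb D(n,p)$ in total variation. Put
$$q=\frac{\log^2n}{3\sqrt n},\qquad m=\Big\lceil\frac{\sqrt n}{\log^{2/3}n}\Big\rceil,\qquad \ell=\lceil\log_2n\rceil,\qquad r=\ell\Big\lceil\frac1{q\ell}\Big\rceil .$$
Then $rq\to1$, $mq=\Theta(\log^{4/3}n)$, $m^2=o(n/\ell)$ and $m=o(d)$.

Let $E_1,E_2,E_3$ be independent random graphs in which self-loops are sampled like other edges. The first two have density $q$. The density of $E_3$ is chosen so that the union has density $p$, and it is at least $q$ because $3q\le p$.

Divide the nodes into $s$ groups. Each group consists of *central* junctions $c_1,\dots,c_r$, a set $V_0$ of size $\lceil m/q\rceil=o(n)$, and sets $V_1,V_2$ of size $\Theta(n)$. Steps 1 to 3 are carried out in each group.

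**Step 1: central carriers.** For $i\in V_0$, let $S_i\subseteq\{0,\dots,r\}$ contain $t\ge1$ when $c_t\to i$ is in $E_1$. Let it contain $0$ according to an independent coin of probability $q$. Put
$$Y_t=\{i\in V_0:S_i=\{t\}\},\qquad 0\le t\le r.$$
W.h.p. all these sets have size $\Theta(m)$. For $1\le t<r$, the nodes of $Y_t$ become carriers with interval $[t,t+1]$.

Let $E_1^-$ be $E_1$ without the edges from $c_t$ to $Y_t$, for $1\le t\le r$. Let $E_1'$ be $E_1^-$ together with all edges from $c_{t+1}$ to $Y_t$, for $0\le t<r$. Passing from $E_1$ to $E_1'$ rotates each singleton $S_i$ modulo $r+1$ and fixes all other $S_i$. Hence $E_1'$ has the same law as $E_1$.

**Step 2: the two ends.** By Frieze's theorem, w.h.p. we can list $Y_r=\{i_1,i_2,\dots\}$ and $Y_0=\{i'_1,i'_2,\dots\}$ so that $i_k\to i_{k-1}$ and $i'_k\to i'_{k-1}$ are edges of $E_1$. The lists are chosen using only the edges inside these sets.

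Choose distinct nodes of $V_2$ uniformly at random: $c_{r+k}$ and $\rho_k$ for $1\le k\le|Y_r|$, and $c_{1-k}$ and $\rho'_k$ for $1\le k\le|Y_0|$. The new nodes $c_j$ are the *outer* junctions. We add the following carriers.

| Carrier | Interval | Children used in (R2) |
|---|---|---|
| $\rho_k$ | $[r+k-1,\ r+k]$ | $c_{r+k}$ |
| $i_k$ | $[r,\ r+k]$ | $\rho_k$, and $i_{k-1}$ if $k>1$ |
| $\rho'_k$ | $[1-k,\ 2-k]$ | $c_{2-k}$ |
| $i'_k$ | $[1-k,\ 1]$ | $\rho'_k$, and $i'_{k-1}$ if $k>1$ |

Let $B$ consist of $E_1^-\cup E_2\cup E_3$, with the removals of Step 1 made in all groups, and the edges
$$i_k\to\rho_k\to c_{r+k},\qquad i'_k\to\rho'_k\to c_{2-k}.$$

**Step 3: many arcs at each outer junction.** This step selects the carriers needed for (R1) and adds no edges. Split $\{1,\dots,r\}$ into $\ell$ consecutive blocks of equal length. Let $Z_l$ be the set of nodes of $V_1$ that have exactly one $E_1$-parent among $c_1,\dots,c_r$, with its index in block $l$. W.h.p. $|Z_l|=\Theta(n/\ell)$ for all $l$.

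Process the outer junctions one at a time. For $c=c_{r+k}$, start from $C_0=\{i_k\}$. For $l=1,\dots,\ell$, choose a set $C_l$ of $\min\{2^l,m\}$ unused nodes of $Z_{\ell+1-l}$, each of which is an $E_2$-child of $c$ and has an $E_2$-child in $C_{l-1}$. A chosen node with central $E_1$-parent $c_t$ becomes a carrier with interval $[t,r+k]$. For $c=c_{1-k}$, proceed in the same way with $C_0=\{i'_k\}$, with $C_l\subseteq Z_l$, and with intervals $[1-k,t]$.

All these choices succeed w.h.p. Each $Z_l$ loses only $O(m^2)=o(n/\ell)$ nodes in total. No edge of $E_2$ is examined twice, because each pair $(c,Z_l)$ occurs once and the chosen sets are disjoint. If $|C_{l-1}|=x\le m$, concavity gives $1-(1-q)^x\ge x/(2m)$. Given the earlier choices, the number of candidates is therefore binomial with mean
$$\Omega\Big(\frac n\ell\cdot q\cdot\frac xm\Big)=\Omega(x\log^{5/3}n).$$
It is below $2x$ with probability at most $\exp(-\Omega(\log^{5/3}n))$, and a union bound applies. Each final set $C_\ell$ has size $m$. For every carrier $i$ of this step, both $c_{t(i)}\to i$ and $c_{h(i)}\to i$ already belong to $B$.

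**Step 4: $B$ supports the relays.** So far $E_3$ has not been examined. Since $mq\gg\log n$, w.h.p. it has two properties.

- Every node has at least two children in each $Y_t$ and in each final set $C_\ell$.
- For $1\le t<r$, the graph induced on $Y_t\cup\{c_{t+1}\}$ is strongly connected.

For the second property, a set of $\nu=\Theta(m)$ nodes has an empty directed cut with probability at most $2\sum_{1\le k\le\nu/2}\nu^k(1-q)^{k\nu/2}=e^{-\Omega(mq)}$.

By the first property, the children of any node include two arcs between each pair of consecutive central vertices of $\Gamma$. They also include two arcs joining each outer vertex to central ones. These arcs form a connected spanning subgraph without bridges, and adding arcs creates no bridge. This proves (R1).

For (R2), first list the carriers of each $Y_t$, $1\le t<r$, by their distance to $c_{t+1}$ in the induced graph above. Then list all $\rho_k,\rho'_k$, followed by the $i_k,i'_k$ in increasing $k$, with the paths given in the table. Finally, list the sets $C_l$ in increasing $l$. A carrier in $C_l$ with interval $[t,r+k]$ has a child in $C_{l-1}$ with interval $[t',r+k]$, where $t\le t'\le r$. It also has children in $Y_t,\dots,Y_{t'-1}$, which complete the path. The intervals $[1-k,t]$ are symmetric.

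By Lemma 2, w.h.p. all the graphs $G_\Lambda$ carry LDIMs with a common PSD.

**Step 5: the law of $G_\Lambda$.** Let $E^\Lambda$ be obtained from $E_1\cup E_2\cup E_3$ by replacing $E_1$ with $E_1'$ and applying the shift in the groups of $\Lambda$. Up to self-loops, $G_\Lambda$ is $E^\Lambda$ together with one pattern in each group.

For a group outside $\Lambda$, the pattern consists of the two paths
$$c_r\to\rho_1\to c_{r+1}\to\rho_2\to\cdots,\qquad c_1\leftarrow\rho'_1\leftarrow c_0\leftarrow\rho'_2\leftarrow\cdots,$$
and the edges $i_k\to\rho_k$, $i'_k\to\rho'_k$ and $c_{1-k}\to i'_k$. For a group in $\Lambda$, both paths are reversed, and the edges $c_{r+k}\to i_k$ replace the edges $c_{1-k}\to i'_k$. The free vertices are the $O(m)=o(d)$ nodes chosen in $V_2$. On the event of probability $o(1)$ that the size bounds of Step 1 or the listing of Step 2 fail, we apply no shifts and add no patterns.

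Let $\mathcal P$ be the set of ordered pairs $(u,i)$ within a group such that $i\in V_0$ and $u\in V_0\cup\{c_1,\dots,c_r\}$. By Step 1, the edges of $E^\Lambda$ in $\mathcal P$ are independent with density $p$.

Now condition on the coins and on the edges of $E_1,E_2,E_3$ in $\mathcal P$. This fixes the anchors. For every placement of the free vertices, the shifts only permute pairs outside $\mathcal P$. The edges of $E^\Lambda$ outside $\mathcal P$ are therefore independent with density $p$, and independent of the placement. The patterns use only such pairs, and different groups use disjoint sets of pairs. Applying Lemma 6 in each group shows that $G_\Lambda$ is within $o(1)$ of $\mathbb D(n,p)$.

**Step 6: counting.** W.h.p. each group has a node $v\in V_1$ that is a parent of $c_2$ and is not adjacent to $c_1$ in $B$. Indeed, these events are independent over $v$, each with probability at least $p/4$. Such a node is adjacent to $c_1$ in $G_\Lambda$ exactly when the group belongs to $\Lambda$. So the $2^s$ skeletons are distinct.

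Consequently, w.h.p. a reconstructible class $\mathcal C$ contains at most one of the graphs $G_\Lambda$. Taking expectations and using Step 5 gives
$$2^s\Pr\big(\mathbb D(n,p)\in\mathcal C\big)\le1+o(1),$$
uniformly in $\mathcal C$. Since $s$ is arbitrary, the first claim follows. The second is the case $p=1/2$. ∎

## 5. Examples

**Example 1 (A certifiable graph with triangles).** Place $n\ge23$ nodes on a ring, with edges from $j$ to $j+1$, $j+2$, $j+5$ and $j+11$ modulo $n$. Every node lies in a triangle of the type used in the counterexample of Dimovska and Materassi (2020).

Among the nonzero differences of $\{0,1,2,5,11\}$, the values $\pm1$ occur twice and all others once. Hence $\delta=\Delta=5$, $\mu=2$, $\pi=2$ and $\kappa=6$. By Theorem 4, MDE recovers every LDIM on this graph, including those in which the two paths of a triangle cancel exactly.

**Example 2 (A small relay).** With unit white noises, consider
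$$y_v=e_v,\qquad 3y_a+4z^{-1}y_v=e_a,\qquad 5y_i+4y_a-3z^{-1}y_v=e_i,\qquad 5y_b+4y_i=e_b .$$
The junctions are $a$ and $b$, the carrier is $i$, and conservation of flow reads $3^2+4^2=5^2$. The columns of $v$ and $i$ are balanced.

In $\Phi^{-1}$, the entries $(a,a)$ and $(b,b)$ equal $25$, the entries $(a,i)$ and $(b,i)$ equal $20$, and the entries $(a,b)$, $(a,v)$ and $(b,v)$ vanish. Exchanging $a$ and $b$ therefore preserves the PSD, although it changes the skeleton.

## 6. Conclusions

For stable networks with uncorrelated noises and no algebraic loops, an assumption on the graph alone guarantees exact reconstruction of almost all graphs with $\log n\ll d\le(1-\varepsilon)\sqrt{(n\log n)/2}$. The guarantee covers every choice of dynamics and comes with a certificate. The constant is sharp for identification by smallest maximum in-degree, and no other class of graphs can extend the range of $d$ by more than a factor of order $\log^{3/2}n$.

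We have not determined whether some reconstructible class has high probability between $d_*$ and $\sqrt n\log^2n$. Random graphs with $d=O(\log n)$ are also outside Theorem 5, although Theorem 4 applies to certifiable graphs of any degree.

## References

- Anandkumar, A., Hsu, D., Javanmard, A., and Kakade, S. M. (2013). Learning topic models and latent Bayesian networks under expansion constraints. arXiv:1209.5350.
- Di, C., Proietti, D., Telatar, I. E., Richardson, T. J., and Urbanke, R. L. (2002). Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Trans. Inf. Theory*, 48.
- Dimovska, M., and Materassi, D. (2017). Granger-causality meets causal inference in graphical models: Learning networks via non-invasive observations. *IEEE Conf. on Decision and Control*.
- Dimovska, M., and Materassi, D. (2020). An algorithm for reconstruction of triangle-free linear dynamic networks with verification of correctness. arXiv:2003.02870.
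- Frieze, A. M. (1988). An algorithm for finding Hamilton cycles in random directed graphs. *J. Algorithms*, 9.
- Ghoshal, A., and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*. arXiv:1707.04673.
- Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica*, 37.
- Peters, J., and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101.
- Raskutti, G., and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7.
- Reale, M., Lin, A., Tunnicliffe Wilson, G., Price, C., and Robertson, B. (2026). Graphical identification of structural vector autoregressions through lag exclusions: consistency and reliability. arXiv:2611.40799.
- Sipser, M., and Spielman, D. A. (1996). Expander codes. *IEEE Trans. Inf. Theory*, 42.
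- Solus, L., Wang, Y., and Uhler, C. (2021). Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika*, 108.
- Spielman, D. A., Wang, H., and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. *COLT*.
- Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Tinney, W. F., and Walker, J. W. (1967). Direct solutions of sparse network equations by optimally ordered triangular factorization. *Proc. IEEE*, 55.
- Weerts, H. H. M., Van den Hof, P. M. J., and Dankers, A. G. (2018). Identifiability of linear dynamic networks. *Automatica*, 89.
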